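\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Prediction and Hindsight in Sensing-Assisted Broadcasting over Gaussian Fading Channels at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that senses its surroundings can use the result to predict the next channel state, or to exploit in hindsight what each receiver has overheard. Hindsight can multiply capacity at high signal-to-noise ratio (SNR). At low SNR the usual outer bounds leave its value open by a constant factor. We close this gap for real Gaussian fading broadcast channels whose transmitter must estimate a Gaussian target with nearly minimum distortion, and observes a strictly causal feature of the state but not the receiver noise. For stationary ergodic fading, with gains and feature known at the receivers, a fixed amplitude limit, and a predictor that forgets the remote past, we find the exact first-order capacity-distortion region for any numbers of transmit antennas and receivers. Prediction alone attains it. For i.i.d.\ states with imperfect receiver state information and a target that may be correlated with the channel, the relative gain over time division is $O(\sqrt\delta)$, where $\delta$ is the fraction of the ideal sensing gain that is given up. This order is attained with one antenna and two equally strong receivers, if they know the feature and it shifts the mean difference of their power gains. If the target is also independent of the channel, one correlation parameter determines the coefficient within a factor of $16$. As a corollary, the i.i.d.\ Rayleigh broadcast channel with delayed state information, power $P$, and bounded input kurtosis has sum capacity $P/2+\Theta(P^{3/2})$.
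\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, broadcast channel, correlated states, delayed channel state information, low SNR, capacity-distortion tradeoff.
\end{IEEEkeywords}

\section{Introduction}

A roadside unit with integrated sensing and communication (ISAC) observes the same scene that shapes its links to the surrounding vehicles. There are two ways to turn these observations into data rate. By \emph{prediction}, the unit estimates the coming channel and chooses a vehicle, a beam, and a power accordingly. By \emph{hindsight}, it works out what each vehicle has already overheard and sends a signal that serves several of them at once. A designer needs to know whether the first mechanism suffices or the second must be built as well.

The capacity-distortion formulation of ISAC is due to Kobayashi, Caire, and Kramer \cite{kck}. Liu, Li, Liu, Lu, and Han \cite{liu} extended it to a sensing state that is only correlated with the channel state and to imperfect channel state information at the receiver (CSIR), and they evaluated a Gaussian fading example numerically. In their point-to-point model an optimal encoder ignores the echo, so the correlation does not become rate. They proposed multi-terminal networks as the next problem. For broadcast channels (BCs), Ahmadipour, Kobayashi, Wigger, and Caire \cite{akwc} solved the physically degraded case, where the encoder again ignores the echo, and gave inner and outer bounds otherwise.

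Hindsight is well understood when the links are strong. Maddah-Ali and Tse \cite{mat} showed that completely outdated state information multiplies the degrees of freedom of a $K$-antenna, $K$-user BC by $K/(1+\frac12+\dots+\frac1K)$. Later work combined hindsight with prediction \cite{ykgy} and approximated the capacity within an additive gap \cite{vma}. Erasure BCs have been treated with full feedback \cite{wang,ggt}, intermittent feedback \cite{vlw}, and memory \cite{hsb}. Shayevitz and Wigger \cite{sw} gave an inner bound for generalized feedback.

These results say little about weak links. Without feedback, time division is first-order optimal for the Gaussian BC at low signal-to-noise ratio (SNR) \cite{ltu}. With state feedback, an additive gap is larger than the capacity itself. The standard converse, which goes back to \cite{ol}, hands one receiver the outputs of others. This raises the received power, so the bound exceeds time division by a constant factor however small the SNR is. To our knowledge, it has not been known whether hindsight can realize any of that factor with the nearly constant-modulus signals that sensing requires.

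In this paper we answer this question for a broadcast version of the Gaussian model of \cite{liu}. The transmitter receives a noisy target echo and a strictly causal feature of the state, and the receiver noise is not fed back.
\begin{itemize}
\item For fading with memory, we find the exact first-order capacity-distortion region near the minimum distortion (Theorem~\ref{th:pred}). Prediction attains it. This result assumes that the receivers know their gains and the feature, that the amplitude is bounded, that the target is independent of the channel, and that the predictor forgets the remote past.
\item For i.i.d.\ states, with imperfect CSIR and a target correlated with the channel, we bound the relative gain over time division by $O(\sqrt\delta)$, where $\delta$ measures the slack in the sensing constraint (Theorem~\ref{th:iid}).
\item For two equally strong receivers that know a suitably correlated feature, we construct a code that attains this order. For an independent target we also determine the coefficient within a factor of $16$ (Theorem~\ref{th:sqrt}). At minimum distortion the gain is of order $\mathrm{SNR}^{3/2}$, which dominates the usual $\mathrm{SNR}^2$ term.
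\end{itemize}

The converse replaces each fading receiver by one whose gain is the predicted gain. It combines two known tools: the two-replica interpolation of spin-glass theory and Bayesian inference \cite{gt,bm}, and the control of selection bias by relative entropy \cite{rz}, used here with an inequality of Delyon \cite{delyon}. The observation that joins them is that causality makes the replica overlap a martingale once the replicas are decoupled. The code follows the pattern of fresh data and common updates in \cite{sw}. Its fresh data form a rank-one array, which we analyze by the second-moment method for spiked matrices \cite{pwbm}. The role of fourth moments at low SNR is familiar from \cite{mg}, and scheduling the strongest user from \cite{kh}.

\section{System Model}\label{sec:model}

A transmitter with $M$ antennas serves $K$ single-antenna receivers. In slot $i$ it sends $X_i\in\mathbb R^M$. The output at receiver $k$ and the echo are
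\begin{equation}
Y_{k,i}=S_{k,i}^\top X_i+N_{k,i},\qquad Z_i=\alpha T_i^\top X_i+N_{0,i},
\end{equation}
where $\alpha>0$ is fixed and the target responses $T_i\sim\mathcal N(0,I_M)$ are i.i.d. The sensing state is $S_{T,i}=\alpha T_i+N_{T,i}$. All noises are i.i.d.\ standard Gaussian and independent of the states and messages.

Receiver $k$ has CSIR $S_{R,k,i}$. After slot $i$ the transmitter obtains $Z_i$ and a \emph{feature} $V_i$ of the scene. The feature may describe a nearby reflector, or it may be the full list of channel gains, which gives the delayed state information of \cite{mat}. Let $\bS_i$ collect the $K$ gains, the $K$ CSIR variables, and $V_i$. We assume throughout that
\[
\mu=\max_k(\E\|S_k\|^4)^{1/2}<\infty .
\]
Alphabets are standard Borel, $\|\cdot\|$ is the Euclidean or operator norm, and rates are in nats. We consider two kinds of state process.

\emph{Memoryless model.} The pairs $(\bS_i,T_i)$ are i.i.d., and $T$ is independent of $V$. Their joint law is otherwise arbitrary. The Gaussian example of \cite{liu} is a case with $K=M=1$ and constant $V$.

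\emph{Model with memory.} The process $(\bS_i)_{i\in\mathbb Z}$ is stationary, ergodic, and independent of $(T_i)$. The CSIR $S_{R,k,i}$ determines $(S_{k,i},V_i)$. Inputs obey $\|X_i\|\le A$ for an arbitrary fixed $A>0$. Finally, for each $k$ the predictor forgets the remote past:
\begin{equation}\label{eq:forget}
\Sigma_k^{(\ell)}\triangleq\E[S_{k,0}S_{k,0}^\top\mid V_{-\infty}^{-1},\bS_{-\infty}^{-\ell}]
\;\longrightarrow\;
\Sigma_k\triangleq\E[S_{k,0}S_{k,0}^\top\mid V_{-\infty}^{-1}]
\end{equation}
in $L^2$ as $\ell\to\infty$. This holds automatically if $V_i$ determines $\bS_{i-d}$ for some fixed $d\ge0$.

A code of length $n$ has
\begin{enumerate}
\item independent uniform messages $W=(W_1,\dots,W_K)$ of rates $R_1,\dots,R_K$;
\item an encoder $X_i=f_i(W,Z^{i-1},V^{i-1})$;
\item decoders that estimate $W_k$ from $(Y_k^n,S_{R,k}^n)$;
\item an estimator $\hat S_T^n$ computed from $(W,Z^n,V^n)$.
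\end{enumerate}
Write $\Eb$ for expectation averaged over the $n$ slots, and $\Eb[\,\cdot\,;\mathcal E]$ for its restriction to an event $\mathcal E$. A rate vector is achievable if there are codes with vanishing error probabilities, $\limsup_n\Eb\|X\|^2\le P$, and $\limsup_n\Eb\|S_T-\hat S_T\|^2\le D$. The closure of the achievable set is $\mathcal R(P,D)$, and its largest sum rate is $C_\Sigma(P,D)$.

Without sensing, the distortion is $D_{\max}=M(1+\alpha^2)$. By Lemma~\ref{lem:sense} below and concavity, the least distortion is $D_{\min}=D_{\max}-\alpha^4P/(1+\alpha^2P)$. For $D\in[D_{\min},D_{\max}]$ we define the \emph{sensing slack}
\begin{equation}\label{eq:delta}
\delta=1-\frac{D_{\max}-D}{\alpha^4P}\in\Big[\frac{\alpha^2P}{1+\alpha^2P},\,1\Big].
\end{equation}
It is the fraction of the ideal distortion reduction $\alpha^4P$ that the code may give up.

\section{Capacity-Distortion Tradeoff at Low SNR}

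We state three theorems, collect the lemmas they need, and then prove the converses. The first theorem describes the limit of $\mathcal R(P,D)/P$ through its support function.

\begin{theorem}\label{th:pred}
In the model with memory, fix $\beta\ge1$ and weights $w_1,\dots,w_K\ge0$. Choose $D=D(P)$ so that $\delta=\beta\alpha^2P$, and let $\Lambda=\max_kw_k\|\Sigma_k\|$. Then
\begin{equation}\label{eq:pred}
\lim_{P\to0}\frac2P\max_{R\in\mathcal R(P,D)}\sum_kw_kR_k=\max_\pi\E[\pi\Lambda],
\end{equation}
where $\pi$ ranges over nonnegative functions of $\Lambda$ with $\E\pi=1$ and $\E\pi^2\le\beta$. The limit is approached by serving one receiver per slot with binary signaling, where the receiver, beam, and power are chosen from past features.
\end{theorem}

In the memoryless model there is nothing to predict, so any gain from feedback comes from hindsight. For this model, put $\hat S_k=\E[S_k\mid S_{R,k}]$, $\hat\Sigma_k=\E[\hat S_k\hat S_k^\top]$, and $\lambda_k=\|\hat\Sigma_k\|$.

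\begin{theorem}\label{th:iid}
In the memoryless model with all $\lambda_k>0$, for every $P>0$ and $D\in[D_{\min},D_{\max}]$, each $R\in\mathcal R(P,D)$ satisfies
\begin{equation}\label{eq:iid}
\sum_k\frac{R_k}{\lambda_k}\le\frac P2\big(1+\kappa\sqrt\delta\big),\qquad
\kappa=6\mu\Big(2+\frac{\sqrt\mu}\alpha\Big)\sum_k\frac1{\lambda_k}.
\end{equation}
If the distortion constraint is replaced by $\limsup_n\Eb\|X\|^4\le\beta P^2$, the bound holds with $4\mu^{3/2}\sqrt{\beta P}\sum_k\lambda_k^{-1}$ in place of $\kappa\sqrt\delta$. Time division with fractions $t_k$ achieves $R_k\ge t_k(\lambda_kP-\mu^2P^2)/2$ at distortion $D_{\min}$.
\end{theorem}

\begin{theorem}\label{th:sqrt}
Consider the memoryless model with $M=1$, $K=2$, and $\lambda_1=\lambda_2=\lambda>0$. Suppose that each of $S_{R,1}$ and $S_{R,2}$ determines $V$. Define
\begin{equation}
\xi(V)=\E[\hat S_1^2-\hat S_2^2\mid V],\qquad \sigma^2=\E\,\xi(V)^2,\qquad
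\Gamma=\frac{C_\Sigma(P,D)}{\lambda P/2}-1 .
\end{equation}
\begin{enumerate}
\item If $\sigma>0$, there is an $a_0>0$, depending only on the state distribution, such that for all $P\le a_0^2$ and $D\in[D_{\min},D_{\max}]$,
\begin{equation}\label{eq:sqrt}
\frac{\sigma}{16\sqrt\lambda}\min\Big\{a_0,\frac{\sqrt\delta}\alpha\Big\}\le\Gamma\le\kappa\sqrt\delta .
\end{equation}
\item If $T$ is independent of $\bS$, then as $\delta\to0$, uniformly in $P$,
\begin{equation}\label{eq:sharp}
\Gamma\le(1+o(1))\frac{\sigma\sqrt\delta}{\alpha\sqrt\lambda}+O(\delta).
\end{equation}
If instead each CSIR determines $T$, then \eqref{eq:sharp} holds with $(V,T)$ replacing $V$ in the definition of $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorems have the following consequences.
\begin{enumerate}
\item For $\beta=1$ the right side of \eqref{eq:pred} is $\E\Lambda$. By the Cauchy--Schwarz inequality it equals $\E\Lambda+\sqrt{(\beta-1)\operatorname{Var}\Lambda}$ whenever $(\beta-1)(\E\Lambda)^2\le\operatorname{Var}\Lambda$.
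\item In the memoryless model, $(2/P)\mathcal R(P,D)$ tends to the simplex $\sum_kr_k/\lambda_k\le1$ as $\delta\to0$. Correlation between sensing and channel states does not affect this limit.
\item The sensing constraint is needed for that conclusion. Under the assumptions of \eqref{eq:sqrt}, every fixed $\delta>0$ allows a first-order gain as $P\to0$.
\end{enumerate}
\end{remark}

The following lemmas are proved in the Appendix. In converse statements we omit terms that vanish, per slot, as $n\to\infty$ with $P$ and $D$ fixed.

\begin{lemma}\label{lem:sense}
With the best estimator, the distortion constraint is equivalent to $\Eb[\|X\|^2/(1+\alpha^2\|X\|^2)]\ge(1-\delta)P$. Together with the power constraint it implies, for every $b>0$,
\begin{equation}\label{eq:mom}
\Eb[\|X\|^4;\|X\|\le b]\le(1+\alpha^2b^2)\frac{\delta P}{\alpha^2},\qquad
\Eb[\|X\|^2;\|X\|>b]\le\Big(1+\frac1{\alpha^2b^2}\Big)\delta P .
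\end{equation}
\end{lemma}

Let $\Omega$ be a random element, $\Psi$ a function of $\Omega$, and $U$ a square-integrable vector function of $\Omega$. With $N$ an independent standard Gaussian vector and $\KL$ denoting relative entropy, define
\[
F(U|\Psi)=\E\,\KL(P_{U+N|\Psi}\|P_N)\ge0 .
\]
If $W_k$ is also a function of $\Omega$, the chain rule gives
\begin{align}
I(\Omega;U+N|\Psi)&=\tfrac12\E\|U\|^2-F(U|\Psi),\label{eq:F1}\\
I(W_k;U+N|\Psi)&=F(U|W_k,\Psi)-F(U|\Psi).\label{eq:F2}
\end{align}
Let $\QQ$ be the law of two \emph{replicas} $(\Omega,\Omega')$ that are conditionally i.i.d.\ given $\Psi$. A prime marks a quantity computed from $\Omega'$.

\begin{lemma}\label{lem:interp}
For any two such vectors $U$ and $\tilde U$, there is a law $\PP$ of $(\Omega,\Omega')$, with both marginals equal to the law of $\Omega$, such that
\[
F(U|\Psi)-F(\tilde U|\Psi)=\tfrac12\E_\PP[U^\top U'-\tilde U^\top\tilde U'],\qquad
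\KL(\PP\|\QQ)\le\tfrac14\big(\E\|U\|^2+\E\|\tilde U\|^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $z_1,\dots,z_n$ be martingale differences under $\QQ$, and let $v_i$ be predictable upper bounds on their conditional second moments. Then, whenever both factors on the right are finite,
\[
\Big(\E_\PP\sum_iz_i\Big)^2\le\frac23\,\KL(\PP\|\QQ)\;\E_\PP\sum_i(z_i^2+2v_i).
\]
\end{lemma}

\begin{lemma}\label{lem:ref}
Let $\Psi$ be independent of $W$, and let $X^n$ be a function of $(W,\Psi)$. Let $\lambda_{k,i}\ge0$ be functions of $\Psi$, and put $J_k=(\sqrt{\lambda_{k,i}}X_i+N_i)_{i\le n}$ with fresh standard Gaussian noise. For all $w_k\ge0$,
\[
\sum_kw_kI(W_k;J_k|\Psi)\le\frac12\sum_i\E\big[\max_k w_k\lambda_{k,i}\,\|X_i\|^2\big].
\]
\end{lemma}

\begin{lemma}\label{lem:one}
Let $X$ and $S$ be square-integrable scalars, with $X$ independent of $(S,S_R)$. Put $\hat S=\E[S|S_R]$ and $\chi(u)=\min\{u^2,u^4\}$. Then
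\[
\big|I(X;SX+N,S_R)-\tfrac12\E[\hat S^2]\operatorname{Var}X\big|\le4\,\E\chi(SX).
\]
\end{lemma}

\subsection{Converse}

\subsubsection{Proof for Theorem~\ref{th:iid}}
Let $\Psi_*=(\bS^n,T^n,N_0^n)$ and $\Omega=(W,\Psi_*)$. Then $X^n$ is a function of $\Omega$, and the receiver noises are independent of $\Omega$. Fix $k$, and let $\Psi$ be either $S_{R,k}^n$ or $(W_k,S_{R,k}^n)$. Apply Lemma~\ref{lem:interp} to the true signal and a signal without fading:
\[
U=(S_{k,i}^\top X_i)_{i\le n},\qquad\tilde U=(\hat\Sigma_k^{1/2}X_i)_{i\le n}.
\]
Since $X_i$ is independent of $\bS_i$, we get $\KL(\PP\|\QQ)\le n\mu P/2$. Also,
\begin{equation}\label{eq:overlap}
F(U|\Psi)-F(\tilde U|\Psi)=\frac12\E_\PP\sum_iX_i^\top\Xi_iX_i',\qquad
\Xi_i=S_{k,i}(S'_{k,i})^\top-\hat\Sigma_k .
\end{equation}

Under $\QQ$, the pair of messages and the $n$ pairs of slot variables are mutually independent. Within slot $i$, the two gains are conditionally independent given $S_{R,k,i}$, so $\E_\QQ\Xi_i=0$. Both $X_i$ and $X_i'$ depend only on the messages and earlier slots. Hence
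\begin{equation}\label{eq:z}
z_i=X_i^\top\Xi_iX_i'\,\mathbf 1\{\|X_i\|\le b,\ \|X_i'\|\le b\}
\end{equation}
are martingale differences under $\QQ$.

Put $x_i=\|X_i\|\mathbf 1\{\|X_i\|\le b\}$ and $\rho_i=\|S_{k,i}\|^2+\lambda_k$. Then $\|\Xi_i\|^2\le\rho_i\rho_i'$ and $\E\rho_i^2\le4\mu^2$, so we may take $v_i=4\mu^2x_i^2(x_i')^2$. Under $\PP$ each replica has the true law, in which $\rho_i$ is independent of $X_i$. The Cauchy--Schwarz inequality therefore gives
\[
\E_\PP z_i^2\le\E[\rho_i^2x_i^4]\le4\mu^2\E x_i^4,\qquad \E_\PP v_i\le4\mu^2\E x_i^4 .
\]
By Lemma~\ref{lem:mart},
\begin{equation}\label{eq:main}
\Big|\E_\PP\sum_iz_i\Big|\le2n\mu^{3/2}\sqrt{P\,\Eb[\|X\|^4;\|X\|\le b]}.
\end{equation}
By the Cauchy--Schwarz inequality again, the terms removed by the indicator in \eqref{eq:z} contribute at most
\begin{equation}\label{eq:rest}
2n\sqrt{\Eb[\rho\|X\|^2]\;\Eb[\rho\|X\|^2;\|X\|>b]}\le4n\mu\sqrt{P\,\Eb[\|X\|^2;\|X\|>b]} .
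\end{equation}
Take $b=1/\alpha$ and use \eqref{eq:mom}. For both choices of $\Psi$,
\[
|F(U|\Psi)-F(\tilde U|\Psi)|\le n\varepsilon,\qquad
\varepsilon=\sqrt2\,\mu(2+\sqrt\mu/\alpha)P\sqrt\delta .
\]
Fano's inequality and \eqref{eq:F2} now give
\[
nR_k\le I(W_k;\tilde U+N|S_{R,k}^n)+2n\varepsilon\le I(W_k;J_k|\Psi_*)+2n\varepsilon,
\]
where $J_k$ has constant gain $\lambda_{k,i}=\lambda_k$. The last step holds because $\tilde U+N$ is a degraded version of $J_k$ and $W_k$ is independent of $\Psi_*$. Lemma~\ref{lem:ref} with $w_k=1/\lambda_k$ proves \eqref{eq:iid}, as $4\sqrt2<6$.

Under the fourth-moment constraint, take $b=\infty$. Then \eqref{eq:rest} is absent, and \eqref{eq:main} gives $\varepsilon=\mu^{3/2}P\sqrt{\beta P}$.

\subsubsection{Proof for Theorem~\ref{th:pred}}
Fix $\ell\ge1$. Let $\Psi_*=(\bS_{-\infty}^n,T^n,N_0^n)$ and $\Omega=(W,\Psi_*)$, and give $\Psi_*$ to every receiver. Let $\Sigma_{k,i}^{(\ell)}$ be the shift of $\Sigma_k^{(\ell)}$ to time $i$. Apply Lemma~\ref{lem:interp}, with $\Psi=\Psi_*$ or $(W_k,\Psi_*)$, to
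\[
U=(S_{k,i}^\top X_i)_{i\le n},\qquad \tilde U=\big((\Sigma_{k,i}^{(\ell)})^{1/2}X_i\big)_{i\le n}.
\]
The replicas now share their states, and \eqref{eq:overlap} holds with $\Xi_i=S_{k,i}S_{k,i}^\top-\Sigma_{k,i}^{(\ell)}$. Inequality \eqref{eq:mom} with $b=A$ gives $\Eb\|X\|^4=O(P^2)$. Hence $\KL(\PP\|\QQ)=O(nP)$ by the Cauchy--Schwarz inequality. These estimates, and those below, are uniform over the codes.

Define $z_i$ by \eqref{eq:z} with $b^2=P^{3/4}$. Let $\mathcal G_i$ be generated by $(W,W',T^n,N_0^n,V_{-\infty}^{i-1},\bS_{-\infty}^{i-\ell})$. Under $\QQ$ the first four variables are jointly independent of the state process. Thus $\E_\QQ[z_i|\mathcal G_i]=0$, and $z_i$ is $\mathcal G_{i+\ell}$-measurable. Lemma~\ref{lem:mart} applies to each residue class of $i$ modulo $\ell$, with $v_i=b^4\E_\QQ[\|\Xi_i\|^2|\mathcal G_i]$. This is a function of the states alone, so $\E_\PP z_i^2$ and $\E_\PP v_i$ are at most $4\mu^2b^4$. It follows that
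\[
\Big|\E_\PP\sum_iz_i\Big|=O(\ell nb^2\sqrt P)=O(\ell nP^{5/4}).
\]

For the removed terms we use
\begin{equation}\label{eq:big}
\|x\|\|x'\|\,\mathbf 1\{\max(\|x\|,\|x'\|)>b\}\le\|x\|^2\mathbf 1\{\|x\|>b\}+\|x'\|^2\mathbf 1\{\|x'\|>b\}.
\end{equation}
They contribute at most $2n(\Eb\|X\|^4)^{1/2}(\Eb[\|\Xi\|^2;\|X\|>b])^{1/2}$. This is $o(nP)$ as $P\to0$, because $\|\Xi\|^2$ has a fixed integrable law and the event $\|X\|>b$ has time-averaged probability at most $P^{1/4}$.

Let $\Lambda^{(\ell)}=\max_kw_k\|\Sigma_k^{(\ell)}\|$. Fano's inequality, \eqref{eq:F2}, and Lemma~\ref{lem:ref} with $\lambda_{k,i}=\|\Sigma_{k,i}^{(\ell)}\|$ yield
\begin{align*}
\sum_kw_kR_k&\le\tfrac12\Eb[\Lambda^{(\ell)}\|X\|^2]+o(P)\\
&\le\tfrac12\Eb[\Lambda\|X\|^2;\|X\|\le b]+O(P)\,\|\Lambda^{(\ell)}-\Lambda\|_{L^2}+o(P),
\end{align*}
where the $O(P)$ factor does not depend on $\ell$.

Put $\pi_P=P^{-1}\Eb[\|X\|^2\mathbf 1\{\|X\|\le b\}\mid\Lambda]$. Lemma~\ref{lem:sense} gives $(1-\delta)P\le\Eb\|X\|^2\le P$. Together with \eqref{eq:mom}, this shows that $\E\pi_P\to1$ and $\E\pi_P^2\le\beta(1+\alpha^2b^2)$. Along any sequence $P\to0$, a subsequence of $\pi_P$ therefore converges weakly in $L^2$ to a function that is feasible in \eqref{eq:pred}. Letting $\ell\to\infty$ and using \eqref{eq:forget} completes the converse. Weak compactness also shows that the maximum in \eqref{eq:pred} is attained.

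\subsubsection{Proof for Theorem~\ref{th:sqrt}}
The upper bound in \eqref{eq:sqrt} is a case of Theorem~\ref{th:iid}. We prove \eqref{eq:sharp} for independent $T$. For the other case, replace $V$ by $(V,T)$ throughout.

We first remove the part of the fading that is not sensed. Put $g_k(V)=\E[\hat S_k^2|V]$ and $U_k=(\sqrt{g_k(V_i)}X_i)_{i\le n}$. Given $V^n$, the pairs $(S_{k,i},S_{R,k,i})$ are mutually independent and independent of $(W,X^n)$. So, with $O_i=(Y_{k,i},S_{R,k,i})$,
\begin{equation}\label{eq:split}
nR_k\le I(X^n;O^n|V^n)-I(X^n;O^n|W_k,V^n).
\end{equation}
In either term, replace $O_i$ by $U_{k,i}+N_i$, one slot at a time. Let $\mathcal H_i$ consist of the conditioning variables and the other $n-1$ outputs. The replacement changes the term by
\[
I(X_i;U_{k,i}+N_i|\mathcal H_i)-I(X_i;O_i|\mathcal H_i).
\]
Apply Lemma~\ref{lem:one} conditionally on $\mathcal H_i$. Both mutual informations equal $\frac12\E[g_k(V_i)\operatorname{Var}(X_i|\mathcal H_i)]$ up to an error of $4(1+\mu^2)\E\chi(X_i)$. Here we used $\chi(sx)\le(1+s^4)\chi(x)$ and the independence of $X_i$ and $\bS_i$. By \eqref{eq:mom} with $b=1$, the total error is $O(n\delta P)$. Hence
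\begin{align*}
n(R_1+R_2)&\le I(W_1;U_1+N|V^n)+I(W_2;U_2+N|V^n)+O(n\delta P)\\
&\le\frac{n\lambda P}2-F(U_1|\Psi)+F(U_2|\Psi)+O(n\delta P),
\end{align*}
where $\Omega=(W,V^n,T^n,N_0^n)$ and $\Psi=(W_2,V^n)$. In the last step, the first term is bounded by $I(\Omega;U_1+N|\Psi)$ and \eqref{eq:F1}, and the second by \eqref{eq:F2} and $F\ge0$.

Now apply Lemma~\ref{lem:interp} to $U_1$ and $U_2$. Here $\Xi_i=\xi(V_i)$ has mean $\lambda_1-\lambda_2=0$, and $\KL(\PP\|\QQ)\le n\lambda P/2$. Take $z_i$ from \eqref{eq:z} and $v_i=\sigma^2x_i^2(x_i')^2$. Both $\E_\PP z_i^2$ and $\E_\PP v_i$ are at most $\sigma^2\E x_i^4$. Lemma~\ref{lem:mart} and \eqref{eq:big} give
\[
|F(U_1|\Psi)-F(U_2|\Psi)|\le\frac{n\sigma}2\sqrt{\lambda P\,\Eb[X^4;|X|\le b]}+n\sigma\,\Eb[X^2;|X|>b].
\]
By \eqref{eq:mom}, for every fixed $b>0$,
\[
\Gamma\le\frac{\sigma\sqrt{(1+\alpha^2b^2)\delta}}{\alpha\sqrt\lambda}+O(\delta).
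\]
Since $b$ can be arbitrarily small, \eqref{eq:sharp} follows.

\subsection{Achievability}

Consider a scalar link $Y=SX+N$ with $X$ uniform on $\{\pm a\}$ and $\E S^4\le\mu^2$. Bounding $H(X|Y,S_R)$ by a cross entropy, and using $\ln\cosh u\le u^2/2$, we get
\begin{equation}\label{eq:bpsk}
I(X;Y|S_R)\ge\E\ln\frac{e^{\hat SXY}}{\cosh(a\hat SY)}\ge\frac{a^2}2\E\hat S^2-\frac{\mu^2a^4}2 .
\end{equation}
With $a=\sqrt P$ and a beam along a leading eigenvector of $\hat\Sigma_k$, this gives the time-division rates of Theorem~\ref{th:iid}.

For Theorem~\ref{th:pred}, fix a feasible $\pi$. Choose finite $\sigma$-fields $\mathcal F_q$, each depending on finitely many past features, that increase to the $\sigma$-field of $V_{-\infty}^{-1}$. Put $\pi_q=\E[\pi|\mathcal F_q]$ and $\Sigma_{k,q}=\E[S_{k,0}S_{k,0}^\top|\mathcal F_q]$. After a finite initial period, use the time shift of the following rule. Serve a receiver that maximizes $w_k\|\Sigma_{k,q}\|$, using a binary symbol of power $P\pi_q$ along a leading eigenvector of $\Sigma_{k,q}$.

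Since $\E\pi_q=1$ and $\E\pi_q^2\le\beta$, the power and distortion constraints hold by Lemma~\ref{lem:sense}. The amplitude limit holds for small $P$. Each receiver knows the schedule and its own gain, so by ergodicity random coding achieves its average mutual information. By \eqref{eq:bpsk}, the weighted sum rate is at least
\[
\frac P2\E\big[\pi_q\max_kw_k\|\Sigma_{k,q}\|\big]-O(P^2).
\]
Let $P\to0$ and then $q\to\infty$. Martingale convergence in $L^2$ gives $\E[\pi\Lambda]$.

The lower bound in Theorem~\ref{th:sqrt} is proved in the next section.

\section{A Code That Exploits Hindsight}\label{sec:code}

We work under the assumptions of Theorem~\ref{th:sqrt} with $\sigma>0$, and first use only the symbols $\pm a$. Order terms refer to $a\to0$.

A bit spread over about $a^{-2}$ slots reaches the two receivers with SNRs that differ by an amount of order $a$. The feature tells the transmitter afterwards which receiver is likely to have done better. Plain repetition would waste a constant fraction of the energy, which is far more than this difference. A rank-one array spreads the bits with a relative loss of only $O(a^2)$.

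\subsection{Construction}

Let $m=\lfloor1/(2\lambda a^2)\rfloor$ and $\eta=\lambda ma^2$. Then $\eta\le1/2$ and $\eta\to1/2$. A \emph{block} carries $3m$ row signs $B_u$ and $m$ column signs $G_l$ in $3m^2$ slots:
\[
X_{ul}=aB_uG_l,\qquad1\le u\le3m,\quad1\le l\le m .
\]
After the block, every terminal can compute the row scores $\tau_u=\sum_l\xi(V_{ul})$. In a block for receiver $1$, row $u$ is \emph{kept} if $\tau_u>0$. In a block for receiver $2$, it is kept if $\tau_u\le0$. The \emph{update} $\Delta_j$ of a block for receiver $j$ lists all column signs and the signs of all rows that are not kept.

The code has two phases.
\begin{enumerate}
\item Each message is mapped, by an independent codebook with i.i.d.\ uniform signs, to the same large number of blocks. All blocks are transmitted.
\item The sequence of pairs $(\Delta_1,\Delta_2)$ is randomly binned. The bin index is sent to both receivers with a binary code of amplitude $a$.
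\end{enumerate}

Let $O_k$ denote the outputs and CSIR of receiver $k$ in the block under discussion. By the Slepian--Wolf theorem, both receivers recover all updates if the index length per pair of blocks exceeds $\max_k[H(\Delta_1|O_k)+H(\Delta_2|O_k)]$. Receiver $k$ then sees a memoryless channel from $(B,G)$ to $(\Delta_k,O_k)$ in its own blocks. It can decode at any rate below $I(B,G;\Delta_k,O_k)$ per block.

\subsection{Rate Analysis}

Fix a receiver and drop its index where possible. We bound entropies by cross entropies with the conditional distribution
\[
q(b,g|O)\propto\exp\Big(\sum_{u,l}a\hat S_{ul}b_ug_lY_{ul}\Big).
\]

\subsubsection{The array wastes almost no energy}
We claim that
\begin{equation}\label{eq:array}
\E[-\ln q(B,G|O)]\le4m\ln2-\tfrac32m^2\lambda a^2+O(1).
\end{equation}
The left side equals $4m\ln2-\frac32m^2\lambda a^2+\E\ln\mathcal Z$, where
\[
\mathcal Z=\E_{X'}\exp\sum_{u,l}\big(\hat S_{ul}X'_{ul}Y_{ul}-\tfrac12a^2\hat S_{ul}^2\big)
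\]
and $X'$ is an independent array. Put $\psi=\hat SS$, so that $\E\psi=\lambda$ and $\E\psi^2\le\mu^2$. Jensen's inequality over the noise gives
\[
\E\ln\mathcal Z\le\E_\psi\ln\E_{\epsilon,\epsilon'}\exp\Big(a^2\sum_{u,l}\psi_{ul}\epsilon_u\epsilon'_l\Big),
\]
where $\epsilon_u,\epsilon'_l$ are independent uniform signs.

Let $\bar\psi=\psi\mathbf 1\{|\psi|\le a^{-2}\}$. Then $\E|\psi-\bar\psi|\le a^2\mu^2$, so replacing $\psi$ by $\bar\psi$ costs at most $3m^2a^4\mu^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm a^2\bar\psi}\le\exp(\pm\lambda a^2+2a^4\mu^2)$. Jensen's inequality over the states now gives
\[
\E\ln\mathcal Z\le9m^2a^4\mu^2+\ln\E\exp\Big(\lambda a^2\sum_u\epsilon_u\sum_l\epsilon_l'\Big).
\]
The first term is $O(1)$. Replacing the signs by standard Gaussians can only increase the last expectation, and turns it into $(1-3\eta^2)^{-1/2}\le2$. This proves \eqref{eq:array}.

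\subsubsection{The contribution of one row}
Under $q$, the row signs are independent given the column signs. Moreover, $-\ln q(B_u|G,O)=\phi(L_u)$, where $\phi(y)=\ln(1+e^{-2y})$ and
\[
L_u=\sum_l\hat S_{ul}X_{ul}Y_{ul}=\gamma+\zeta+\sqrt\gamma\,N,\qquad
\gamma=a^2\sum_l\hat S_{ul}^2,\qquad\zeta=a^2\sum_l\hat S_{ul}(S_{ul}-\hat S_{ul}).
\]
Here $N$ is standard Gaussian and independent of the states. Given the CSIR, $\zeta$ has mean zero. Also $\E\gamma=\eta$, and both $\E\zeta^2$ and $\operatorname{Var}\gamma$ are $O(1/m)$.

Let $h(\gamma)=\E\phi(\gamma+\sqrt\gamma N)$, the equivocation of a uniform sign at SNR $\gamma$. It satisfies $h'=-\frac12\mmse$ and $h''=\frac12\E[\operatorname{Var}(B|\sqrt\gamma B+N)^2]\in[0,\frac12]$, where $\mmse$ is the minimum mean-square error of the sign \cite{gsv,gwsv}. Also $0\le\phi''\le1$. Expand to second order, first in $\zeta$ and then in $\gamma-\eta$. For any event $\mathcal E$ determined by $\tau_u$, and hence by the CSIR, we obtain
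\begin{equation}\label{eq:row}
\E[\phi(L_u);\mathcal E]=h(\eta)\Pr(\mathcal E)-\tfrac12\mmse(\eta)\,\E[\gamma-\eta;\mathcal E]+O(1/m).
\end{equation}

\subsubsection{Number of slots}
We have $q(B,G|O)=q(\Delta_j|O)\prod_{u\text{ kept}}q(B_u|G,O)$. The rules for keeping a row in the two kinds of block are complementary. Thus \eqref{eq:array} and \eqref{eq:row} give, for each $k$,
\[
H(\Delta_1|O_k)+H(\Delta_2|O_k)\le H_0-3m^2\lambda a^2+O(1),\qquad H_0\triangleq m\big(8\ln2-3h(\eta)\big).
\]
By \eqref{eq:bpsk}, the bin index can be sent to both receivers at rate $\frac12\lambda a^2(1-O(a^2))$. The first phase takes $6m^2$ slots per pair of blocks. The two phases together therefore take at most
\begin{equation}\label{eq:slots}
\frac{H_0+O(1)}{\lambda a^2/2}
\end{equation}
slots per pair.

\subsubsection{Information delivered}
Given $\Delta_k$, only the kept rows are uncertain. Hence $I(B,G;\Delta_k,O_k)\ge4m\ln2-3m\,\E[\phi(L_u);u\text{ kept}]$, with $L_u$ computed at receiver $k$. Write $\gamma_k$ for the value of $\gamma$ at that receiver. Since $\E\gamma_2=\eta$,
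\[
\E[\gamma_1-\eta;\tau_u>0]+\E[\gamma_2-\eta;\tau_u\le0]=\E[\gamma_1-\gamma_2;\tau_u>0]=a^2\E\tau_u^+ .
\]
By \eqref{eq:row}, a pair of blocks delivers at least
\begin{equation}\label{eq:info}
H_0+\tfrac32m\,\mmse(\eta)\,a^2\E\tau_u^+-O(1)
\end{equation}
nats. The central limit theorem and uniform integrability give $\E\tau_u^+=(1+o(1))\sigma\sqrt{m/(2\pi)}$. Dividing \eqref{eq:info} by \eqref{eq:slots}, the sum rate is at least
\[
\frac{\lambda a^2}2\Big(1+(c_0-o(1))\frac{\sigma a}{\sqrt\lambda}\Big),\qquad
c_0=\frac{3\,\mmse(1/2)}{4\sqrt\pi\,\big(8\ln2-3h(1/2)\big)} .
\]
Now $\mmse(\gamma)=e^{-\gamma/2}\E\operatorname{sech}(\sqrt\gamma N)\ge e^{-\gamma/2}/\sqrt{1+\gamma}$, so $\mmse(1/2)>0.635$. Also $h(1/2)\ge\ln2-\frac12\ln\frac32$, so $8\ln2-3h(1/2)<4.08$. Thus $c_0>0.065>1/16$. Consequently there is an $a_0>0$ such that, for all $a\le a_0$, the sum rate is at least
\begin{equation}\label{eq:rate}
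\frac{\lambda a^2}2\Big(1+\frac{\sigma a}{16\sqrt\lambda}\Big).
\end{equation}

\subsubsection{Meeting the constraints}
Choose $a^2=\min\{a_0^2,\ \delta/(\alpha^2(1-\delta))\}$. By \eqref{eq:delta} and $P\le a_0^2$, we have $a^2\ge P$. Run the code in a fraction $P/a^2$ of the slots and send zero in the rest. The power is $P$, and
\[
\Eb\frac{X^2}{1+\alpha^2X^2}=\frac P{1+\alpha^2a^2}\ge(1-\delta)P,
\]
so Lemma~\ref{lem:sense} gives the distortion constraint. Since $a\ge\min\{a_0,\sqrt\delta/\alpha\}$, the rate \eqref{eq:rate} proves the lower bound in \eqref{eq:sqrt}.

\section{Examples}

\subsection{Scalar Channels with Correlated Sensing and Channel States}

Let $T,V^{(1)},V^{(2)}$ be independent standard Gaussians, and let $V=(V^{(1)},V^{(2)})$. Take $S_k=T+V^{(k)}$, and let both receivers know $(T,V)$. Each link is then the two-path channel of \cite{liu}, with the target as a common scatterer and the second path reported to the transmitter. Here $\lambda=2$. The parameter $\sigma$ is $2$ when computed from $V$, and $\sqrt{12}$ when computed from $(V,T)$. As $\delta\to0$, Theorem~\ref{th:sqrt} gives
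\[
\frac{\sqrt2}{16}\,\frac{\sqrt\delta}\alpha\le\frac{C_\Sigma(P,D)}P-1\le(\sqrt6+o(1))\frac{\sqrt\delta}\alpha .
\]

To isolate the effect of correlation, take instead $S_k=\varrho V^{(k)}+\sqrt{1-\varrho^2}\,\tilde S_k$, where $0<\varrho\le1$ and the $\tilde S_k$ are further independent standard Gaussians. Let $S_{R,k}=(S_k,V)$. Then $\lambda=1$ and $\sigma=2\varrho^2$, so as $P\to0$,
\[
\Big(\frac1{16}-o(1)\Big)\varrho^2P^{3/2}\le C_\Sigma(P,D_{\min})-\frac P2\le(1+o(1))\varrho^2P^{3/2}.
\]

\subsection{Rayleigh Fading with Delayed State Information}

Let the $S_{k,i}\sim\mathcal N(0,I_M)$ be independent across receivers and Gauss--Markov in time, with correlation $\varrho\in[0,1)$. Let $V_i$ and each CSIR consist of all gains in slot $i$, and let $T$ be independent of them. Under a fixed amplitude limit, Theorem~\ref{th:pred} applies with $\Sigma_k=\varrho^2S_{k,-1}S_{k,-1}^\top+(1-\varrho^2)I_M$. For $\beta=1$ the optimal policy has constant power and attains $D_{\min}$. Therefore
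\[
\lim_{P\to0}\frac{2C_\Sigma(P,D_{\min})}P=1-\varrho^2+\varrho^2\,\E\max_k\|S_k\|^2 .
\]

For $\varrho=0$ this is the real version of the channel in \cite{mat}. Fix $K\ge2$ and $M\ge1$. Drop the amplitude limit, and replace the sensing constraint by $\Eb\|X\|^4\le\beta P^2$ for a fixed $\beta\ge1$. Apply Theorem~\ref{th:iid}, and use \eqref{eq:rate} on one antenna and two receivers with $a=\sqrt P$. The sum capacity is
\[
\frac P2+\Theta(P^{3/2}).
\]
With only the power constraint, \eqref{eq:sqrt} with $\delta=1$ gives $\liminf_{P\to0}C_\Sigma/P>1/2$. Outdated state information thus lowers the minimum energy per bit, but only through signals of unbounded kurtosis.

The standard converse cannot detect this distinction. If receiver $k$ is handed the outputs of receivers $1,\dots,k$, then constant-modulus time division already achieves $\sum_kR_k/k=P/2-O(P^2)$. All $K!$ such outer bounds therefore admit, to first order, the sum rate $\frac P2K/(1+\frac12+\dots+\frac1K)$.

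Finally, the constant in Theorem~\ref{th:iid} must grow with $K$.

\begin{proposition}
In this example with $M=1$ and $\varrho=0$, for every fixed $P>0$, $\liminf_{K\to\infty}C_\Sigma(P,D_{\min})\ge\ln2$.
\end{proposition}
\begin{IEEEproof}
Fix an integer $d\ge2$ and $t,\epsilon>0$. In a round of $K$ slots, slot $j$ carries $\sqrt PB_j$, where $B_j$ is a uniform sign for receiver $j$. Join $j$ and $k$ if $|S_{k,j}|>t$ and $|S_{j,k}|>t$. The edges are independent and have a fixed positive probability.

A set of $\lceil\epsilon K\rceil$ vertices contains order $K^2$ edge-disjoint $d$-subsets. It therefore has no $d$-clique with probability at most $e^{-cK^2}$, for some $c>0$. By a union bound, with probability tending to one a greedy choice of disjoint $d$-cliques covers all but $\epsilon K$ vertices.

Over many rounds, multicast the product of the signs in each clique. Use binary signaling at a rate $r>0$ that does not depend on $K$. A covered receiver estimates the other signs in its clique from its outputs, and so finds its own sign with error probability at most $de^{-Pt^2/2}$. An outer code removes these errors. Letting $K\to\infty$, then $\epsilon\to0$ and $t\to\infty$, gives sum rate $\ln2/(1+\ln2/(dr))$. Let $d\to\infty$. All symbols have modulus $\sqrt P$, so the distortion is $D_{\min}$.
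\end{IEEEproof}

\section{Conclusion}

In the two Gaussian models studied here, with a fixed number of receivers and nearly optimal sensing, the whole first-order benefit of sensing to communication comes from prediction. Hindsight adds a smaller term. For i.i.d.\ states and two equally strong receivers that share an informative feature, this term grows as the square root of the sensing slack.

We have not found the exact coefficient of that term. We also do not know its order for unequal receivers or for a feature that the receivers do not share, or how many receivers make hindsight a first-order effect. The converse does not cover feedback of the receiver outputs, since it needs the receiver noise to be independent of the transmitted sequence.

\appendices
\section{Proofs of the Lemmas}

\emph{Lemma~\ref{lem:sense}.}
The variable $T_i$ is independent of $V^n$ and of the past, and it affects later observations only through $Z_i$. Given $(W,Z^n,V^n)$, it is therefore Gaussian with covariance $I_M-\alpha^2X_iX_i^\top/(1+\alpha^2\|X_i\|^2)$. The least distortion is $D_{\max}-\alpha^4\Eb[\|X\|^2/(1+\alpha^2\|X\|^2)]$, which proves the first claim. Subtracting that inequality from the power constraint gives
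\[
\Eb\frac{\alpha^2\|X\|^4}{1+\alpha^2\|X\|^2}\le\delta P .
\]
Restricting this expectation to $\|X\|\le b$ and to $\|X\|>b$ gives \eqref{eq:mom}.

\emph{Lemma~\ref{lem:interp}.}
We use the I--MMSE identity \cite{gsv}: for a square-integrable vector $U$ and side information independent of $N$, the derivative in $t$ of the conditional information between $U$ and $\sqrt tU+N$ is half the minimum mean-square error of $U$.

Let $Y_t=(\sqrt t\,U,\sqrt{1-t}\,\tilde U)+N$, and let $F_t$ be the corresponding value of $F(\cdot|\Psi)$. Then $F_1=F(U|\Psi)$ and $F_0=F(\tilde U|\Psi)$. Applying the identity to each component of $Y_t$, and using \eqref{eq:F1}, gives
\[
\frac{dF_t}{dt}=\tfrac12\E\big\|\E[U|Y_t,\Psi]\big\|^2-\tfrac12\E\big\|\E[\tilde U|Y_t,\Psi]\big\|^2
=\tfrac12\E_{\PP_t}[U^\top U'-\tilde U^\top\tilde U'],
\]
where under $\PP_t$ the replicas are conditionally i.i.d.\ given $(Y_t,\Psi)$. By data processing and \eqref{eq:F1},
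\[
\KL(\PP_t\|\QQ)=I(\Omega;\Omega'|\Psi)\le I(\Omega;Y_t|\Psi)\le\tfrac t2\E\|U\|^2+\tfrac{1-t}2\E\|\tilde U\|^2 .
\]
Take $\PP=\int_0^1\PP_t\,dt$ and use the convexity of relative entropy.

\emph{Lemma~\ref{lem:mart}.}
For all real $y$, $e^{y-y^2/6}\le1+y+y^2/3$ \cite{delyon}. Indeed, the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. Conditioning on one step at a time, we get for every real $\theta$
\[
\E_\QQ\exp\sum_i\Big(\theta z_i-\frac{\theta^2}6(z_i^2+2v_i)\Big)\le1 .
\]
The Donsker--Varadhan inequality $\E_\PP f\le\KL(\PP\|\QQ)+\ln\E_\QQ e^f$ then gives
\[
\theta\,\E_\PP\sum_iz_i\le\KL(\PP\|\QQ)+\frac{\theta^2}6\E_\PP\sum_i(z_i^2+2v_i).
\]
Optimizing over $\theta$ proves the lemma.

\emph{Lemma~\ref{lem:ref}.}
Move messages of zero weight into $\Psi$, and relabel so that $w_1\ge\dots\ge w_K>0$. For a gain sequence $\gamma$ determined by $\Psi$, put
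\[
f_k(\gamma)=I\big(X^n;(\sqrt{\gamma_i}X_i+N_i)_{i\le n}\mid W_1,\dots,W_k,\Psi\big),\qquad
\langle\gamma\rangle=\tfrac12\sum_i\E[\gamma_i\|X_i\|^2].
\]
The I--MMSE identity gives $sf_k(\gamma)\le f_k(s\gamma)$ for $s\in[0,1]$. It also gives $f_k(\gamma)\le f_k(\tilde\gamma)+\langle\gamma-\tilde\gamma\rangle$ for $\gamma\ge\tilde\gamma$.

Let $u_k=(\max_{j\le k}w_j\lambda_{j,i})_{i\le n}$. Raising the gains of receiver $k$ to $u_k/w_k$ and revealing the earlier messages yields
\[
I(W_k;J_k|\Psi)\le f_{k-1}(u_k/w_k)-f_k(u_k/w_k).
\]
The two properties above give $w_1f_0(u_1/w_1)\le\langle u_1\rangle$ and, for $k\ge2$,
\[
w_kf_{k-1}(u_k/w_k)\le w_{k-1}f_{k-1}(u_k/w_{k-1})\le w_{k-1}f_{k-1}(u_{k-1}/w_{k-1})+\langle u_k-u_{k-1}\rangle .
\]
The weighted sum telescopes to at most $\langle u_K\rangle$.

\emph{Lemma~\ref{lem:one}.}
For a scalar $U$, write $F(U)=\KL(P_{U+N}\|P_N)$. A direct calculation gives
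\[
F(U)-\tfrac12(\E U)^2=\min_c\KL\big(P_{U+N}\|\mathcal N(c,1)\big)\ge0 .
\]
Let $\mathcal E=\{|U|\le1\}$, and take $c=\E[U|\mathcal E]$, or $c=0$ if $\mathcal E$ is null. By convexity we may bound the relative entropy separately on $\mathcal E$ and its complement. The complement contributes at most $\frac12\E[(U-c)^2;\mathcal E^c]\le2\E[U^2;\mathcal E^c]$.

On $\mathcal E$, let $U_0,U_0'$ be independent copies of $U-c$. The relative entropy is at most the chi-square divergence $\E e^{U_0U_0'}-1$. Since $|U_0U_0'|\le4$ and $e^y\le1+y+4y^2$ for $y\le4$, this is at most $4(\E U_0^2)^2\le4\E[U^4|\mathcal E]$. Hence
\[
0\le F(U)-\tfrac12(\E U)^2\le4\E\chi(U).
\]
Finally, $I(X;SX+N,S_R)=F(SX|X,S_R)-F(SX|S_R)$. Apply the last display conditionally to each term. The main terms are $\frac12\E[\hat S^2]\E X^2$ and $\frac12\E[\hat S^2](\E X)^2$, and each remainder lies in $[0,4\E\chi(SX)]$.

\end{document}
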